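# STRICT SPECTRAL OPTIMAL APPROXIMATE SOLUTIONS OF THE MATRIX EQUATION $AXB=C$ OVER SYMMETRIC AND HERMITIAN MATRICES

Claude

*Autonomous unpublished manuscript*

**Abstract**

Liao and Lei found the least-squares symmetric solution of $AXB=C$ nearest to a given symmetric matrix, with both the residual and the distance measured in the Frobenius norm. We extend their theorem so that either error, or both, can be minimized in the strict spectral sense: first the spectral norm, then the second singular value, and so on. For arbitrary $A\in\mathbb C^{m\times n}$, $B\in\mathbb C^{n\times p}$, $C\in\mathbb C^{m\times p}$ and a Hermitian target, we construct the unique Hermitian solution in at most $\min(m,p)+n$ rank-one steps. It is real symmetric for real data. Each step uses standard matrix decompositions and maximizes the norm of an explicit matrix over one real parameter. For each of the two errors, we give examples where the Frobenius solution is worse in the spectral norm by a factor growing at least logarithmically with $n$.

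*Mathematics subject classification:* 15A24, 15A60, 65F20, 65F35.

*Key words:* Matrix nearness problem, Strict spectral approximation, Symmetric Procrustes problem, Generalized singular value decomposition.

## 1. Introduction

Let $\mathbb C^{m\times n}$ be the set of complex $m\times n$ matrices and $\mathbb H^n$ the set of Hermitian matrices of order $n$. For a matrix $M$, let $\sigma(M)=(\sigma_1(M),\sigma_2(M),\dots)$ list its singular values in nonincreasing order. Such lists are compared lexicographically. By a *criterion* we mean one of the two maps $M\mapsto\|M\|_F$ and $M\mapsto\sigma(M)$, abbreviated to $F$ and $\sigma$. We study the following problem.

**Problem 1.1.** *Given $A\in\mathbb C^{m\times n}$, $B\in\mathbb C^{n\times p}$, $C\in\mathbb C^{m\times p}$, $X^*\in\mathbb H^n$ and two criteria $\mu,\nu$, put*
$$S_E=\{X\in\mathbb H^n:\ \mu(C-AXB)=\min_{Y\in\mathbb H^n}\mu(C-AYB)\}.$$
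*Find $\widehat X\in S_E$ with*
$$\nu(\widehat X-X^*)=\min_{X\in S_E}\nu(X-X^*).$$

Thus $S_E$ consists of the best approximate Hermitian solutions of
$$AXB=C,\tag{1.1}$$
and $\widehat X$ is the one closest to $X^*$. A minimizer for $\sigma$ minimizes the spectral norm, and the remaining singular values break the ties that this norm leaves. This is the strict spectral approximation of Ziętak [19, 20].

Chu [3] and Dai [4] described the symmetric solutions of a consistent equation (1.1), and Wang and Chang [15] described the least-squares symmetric solutions. For real data and $\mu=\nu=F$, Problem 1.1 was solved by Liao and Lei [9, Theorem 3.3] through the generalized singular value decomposition (GSVD) and the canonical correlation decomposition. See also Deng and Boley [7] and Özdemir and Sarduvan [11]. Li and Lim [8] gave closed forms for the Frobenius residual problem under several constraints, including symmetry. For the other Schatten norms, Wang, Li and Lim [16] gave a globally convergent iteration, and remarked that they neither have nor expect closed forms. Without the symmetry constraint, the Frobenius-nearest solution of a consistent equation (1.1) is nearest in every unitarily invariant norm, by a result of Sun (see [10]). Proposition 3.1 below shows that with symmetry it can be worse than the optimum by an unbounded factor.

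Exact results in the spectral norm are classical for block completion problems [6, 13]. Lexicographic minimization by successive removal of singular pairs appears in Young's superoptimal approximation [18], and lexicographic completion problems were studied by Davis [5] and Woerdeman [17]. We use the same strategy. The rank-one formula for the minimal spectral norm, which is our first step, is a variant of the Kalman–Yakubovich–Popov lemma, and we prove it by Rantzer's argument [14].

Our main result, Theorem 3.3, solves Problem 1.1 for all four pairs $(\mu,\nu)$, with no rank or consistency assumption. The pair $(F,F)$ gives the solution of Liao and Lei. To our knowledge, the other three cases have not been solved before. The proof has three parts. We first show that the rank-one formula remains exact after a singular pair has been removed. We then reduce the search for each singular pair to a maximization in one real variable. Finally, we show that the nearness problem over $S_E$ is itself a residual problem for another equation of the form (1.1), so one construction serves both stages.

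Section 2 contains the notation and lemmas. Section 3 derives the solution and compares it with the Frobenius solution. Section 4 gives the algorithm and an exact example.

## 2. Notations and Lemmas

We write $M^H$ and $M^+$ for the conjugate transpose and the Moore–Penrose inverse, $\|M\|_2$ and $\|M\|_*$ for the spectral and trace norms, $M*N$ for the Hadamard product, and $|x|$ for the Euclidean norm of a vector. Matrix spaces are regarded as real inner product spaces with $\langle M,N\rangle=\operatorname{Re}\operatorname{tr}(N^HM)$. A supremum over the empty set is $0$.

If $f,g$ are unit vectors, $\|T\|_2\le\gamma$ and $\operatorname{Re}f^HTg=\gamma$, then expanding $|Tg-\gamma f|^2$ and $|T^Hf-\gamma g|^2$ shows that both vanish. Hence
$$T=\gamma fg^H+(I-ff^H)T(I-gg^H).\tag{2.1}$$

Put $\mathcal S=\{AXB:X\in\mathbb H^n\}$, so that the residuals of (1.1) form the affine space $C+\mathcal S$. Since $\langle AXB,N\rangle=\operatorname{Re}\operatorname{tr}(BN^HAX)$, we have
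$$\mathcal S^\perp=\{N:\ A^HNB^H+BN^HA=0\}.$$
Define three complex subspaces of $\mathbb C^m\times\mathbb C^p$ by
$$\mathcal L_1=\{(f,g):A^Hf=\mathrm iBg\},\qquad \mathcal L_2=\ker A^H\times\mathbb C^p,\qquad \mathcal L_3=\mathbb C^m\times\ker B,$$
and let $\mathcal L$ be their union. For $X\in\mathbb H^n$, the number $f^HAXBg$ is purely imaginary on $\mathcal L_1$ and zero on $\mathcal L_2\cup\mathcal L_3$. Therefore
$$\operatorname{Re}f^HSg=0\quad\text{for all }S\in\mathcal S,\ (f,g)\in\mathcal L.\tag{2.2}$$
Equivalently, $fg^H\in\mathcal S^\perp$ for $(f,g)\in\mathcal L$.

The GSVD [12] provides a nonsingular $W$ with
$$W^HA^HAW=\operatorname{diag}(\alpha_i^2),\qquad W^HBB^HW=\operatorname{diag}(\beta_i^2).$$
Put $\omega_{ij}=\alpha_i^2\beta_j^2+\beta_i^2\alpha_j^2$. Let $\Phi$ have entries $1/\omega_{ij}$ where $\omega_{ij}>0$, and $0$ elsewhere. The first lemma is the complex form of a known formula [8, 15].

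**Lemma 2.1.** *The matrix*
$$\Xi(A,B,C)=W\big[\Phi*\big(W^H(A^HCB^H+BC^HA)W\big)\big]W^H\tag{2.3}$$
*is a least-squares Hermitian solution of* (1.1). *The unique element of $C+\mathcal S$ of least Frobenius norm is*
$$\Gamma_F(A,B,C)=C-A\,\Xi(A,B,C)\,B.\tag{2.4}$$

*Proof.* Write $X=WYW^H$ and $(e_{ij})=W^H(A^HCB^H+BC^HA)W$. Then
$$\|C-AXB\|_F^2=\|C\|_F^2+\sum_{i,j}\Big(\tfrac12\omega_{ij}|y_{ij}|^2-\operatorname{Re}\bar e_{ij}y_{ij}\Big).$$
This is bounded below, so $e_{ij}=0$ whenever $\omega_{ij}=0$. Termwise minimization gives (2.3). Uniqueness of the residual follows from the projection theorem. □

**Lemma 2.2.** *Every $N\in\mathcal S^\perp$ is a finite sum $N=\sum_jt_jf_jg_j^H$ with $t_j\in\mathbb R$, $(f_j,g_j)\in\mathcal L$ and $\sum_j|t_j||f_j||g_j|=\|N\|_*$.*

*Proof.* We follow [14]. Assume $N\ne0$ and take a compact SVD $N=U\Sigma V^H$. Put $M_1=A^HU\Sigma^{1/2}$ and $M_2=BV\Sigma^{1/2}$. Then $M_1M_2^H+M_2M_1^H=0$, so
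$$(M_1-M_2)(M_1-M_2)^H=(M_1+M_2)(M_1+M_2)^H.$$
Hence $M_1-M_2=(M_1+M_2)\Omega$ for a unitary $\Omega$.

Choose an orthonormal basis with $\Omega q_j=z_jq_j$, and set $u_j=U\Sigma^{1/2}q_j$ and $v_j=V\Sigma^{1/2}q_j$. Then
$$N=\sum_ju_jv_j^H,\qquad \sum_j|u_j||v_j|=\sum_jq_j^H\Sigma q_j=\|N\|_*,$$
and $(1-z_j)A^Hu_j=(1+z_j)Bv_j$. If $z_j=\pm1$, then $(u_j,v_j)\in\mathcal L_2\cup\mathcal L_3$, and we take this pair with $t_j=1$. Otherwise $(1+z_j)/(1-z_j)=\mathrm i\tau_j$ with $\tau_j$ real and nonzero. We then take $(f_j,g_j)=(u_j,\tau_jv_j)\in\mathcal L_1$ and $t_j=1/\tau_j$. □

Given orthonormal systems $f_1,\dots,f_k\in\mathbb C^m$ and $g_1,\dots,g_k\in\mathbb C^p$, put, for $0\le j\le k$,
$$P_j=I-\sum_{i\le j}f_if_i^H,\qquad Q_j=I-\sum_{i\le j}g_ig_i^H,\qquad \mathcal V_j=\{T:\ T=P_jTQ_j\}.\tag{2.5}$$
We call the systems *admissible* if $f_jg_j^H\in P_{j-1}\mathcal S^\perp Q_{j-1}$ for $1\le j\le k$. Since $\langle S,P_{j-1}NQ_{j-1}\rangle=\langle S,N\rangle$ for $S\in\mathcal V_{j-1}$, admissibility implies
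$$\operatorname{Re}f_j^HSg_j=0\quad\text{for all }S\in\mathcal S\cap\mathcal V_{j-1}.\tag{2.6}$$

The next lemma shows that the original set $\mathcal L$ gives the exact distance to each of the smaller spaces $\mathcal S\cap\mathcal V_k$.

**Lemma 2.3.** *For admissible systems of length $k\ge0$ and every $T\in\mathcal V_k$,*
$$\min_{S\in\mathcal S\cap\mathcal V_k}\|T+S\|_2=\delta_k(T):=\sup_{\substack{(f,g)\in\mathcal L\\ P_kf\ne0,\ Q_kg\ne0}}\frac{|\operatorname{Re}f^HTg|}{|P_kf|\,|Q_kg|}.$$

*Proof.* For $S\in\mathcal S\cap\mathcal V_k$ and $(f,g)\in\mathcal L$, (2.2) gives
$$\operatorname{Re}f^HTg=\operatorname{Re}(P_kf)^H(T+S)(Q_kg).$$
So the minimum is at least $\delta_k(T)$. We prove the reverse inequality by induction on $k$.

For $k=0$, the Hahn–Banach theorem and the duality of the spectral and trace norms give
$$\min_{S\in\mathcal S}\|T+S\|_2=\max\{\langle T,N\rangle:N\in\mathcal S^\perp,\ \|N\|_*\le1\}.$$
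By Lemma 2.2, the right side is at most $\delta_0(T)$.

For $k\ge1$, put $\delta=\delta_k(T)$ and $T'=T+\delta f_kg_k^H\in\mathcal V_{k-1}$. For $(f,g)\in\mathcal L$, the Cauchy–Schwarz inequality gives
$$|\operatorname{Re}f^HT'g|\le\delta\big(|P_kf||Q_kg|+|f_k^Hf||g_k^Hg|\big)\le\delta|P_{k-1}f||Q_{k-1}g|.$$
By induction there is an $S\in\mathcal S\cap\mathcal V_{k-1}$ with $\|T'+S\|_2\le\delta$. By (2.6), $\operatorname{Re}f_k^H(T'+S)g_k=\delta$. Now (2.1) yields
$$T+S=P_k(T'+S)Q_k.$$
Thus $S\in\mathcal V_k$ and $\|T+S\|_2\le\delta$. □

**Lemma 2.4.** *Suppose that $\widehat R=\sum_{j=1}^r\gamma_jf_jg_j^H$ belongs to $C+\mathcal S$, where $\gamma_1\ge\dots\ge\gamma_r>0$ and the systems are admissible. Then $\widehat R$ is the unique minimizer of $\sigma$ on $C+\mathcal S$.*

*Proof.* Let $R\in C+\mathcal S$ satisfy $\sigma(R)\le\sigma(\widehat R)$. We show by induction on $k\le r$ that
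$$T_k:=R-\sum_{j\le k}\gamma_jf_jg_j^H\in\mathcal V_k,\qquad \sigma_j(R)=\gamma_j\quad(j\le k).$$
The case $k=0$ is trivial. Suppose that the claim holds for some $k<r$. The nonzero singular values of $R$ are $\gamma_1,\dots,\gamma_k$ together with those of $T_k$. Hence $\|T_k\|_2=\sigma_{k+1}(R)\le\gamma_{k+1}$.

Also $R-\widehat R\in\mathcal S\cap\mathcal V_k$, so (2.6) gives $\operatorname{Re}f_{k+1}^HT_kg_{k+1}=\gamma_{k+1}$. It follows that $\sigma_{k+1}(R)=\gamma_{k+1}$, and (2.1) shows that $T_{k+1}\in\mathcal V_{k+1}$.

At $k=r$, the inequality $\sigma(R)\le\sigma(\widehat R)$ forces any remaining singular values of $R$ to vanish. Thus $T_r=0$ and $R=\widehat R$. □

Let $\mathcal M$ be a nonzero complex subspace of $\mathbb C^m\times\mathbb C^p$. It has an orthonormal basis, given by the columns of $\binom FG$, such that
$$F^HF=\operatorname{diag}(c_j^2),\qquad G^HG=\operatorname{diag}(s_j^2),\qquad c_j,s_j\ge0,\quad c_j^2+s_j^2=1.\tag{2.7}$$
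To obtain it, start with any orthonormal basis and unitarily diagonalize $F^HF$. For $0<\theta<\pi/2$, put
$$D(\theta)=\operatorname{diag}\Big(\sqrt{c_j^2\cos^2\theta+s_j^2\sin^2\theta}\Big),$$
$$F(\theta)=\cos\theta\,FD(\theta)^{-1},\qquad G(\theta)=\sin\theta\,GD(\theta)^{-1}.$$
If $c_js_j=0$, the $j$th columns of $F(\theta)$ and $G(\theta)$ are constant. Otherwise their denominators stay away from zero. Both functions therefore extend continuously to $[0,\pi/2]$, and
$$F(\theta)^HF(\theta)+G(\theta)^HG(\theta)=I.$$

**Lemma 2.5.** *Let $T\in\mathbb C^{m\times p}$ and $H=F^HTG+G^HT^HF$. The Hermitian matrix*
$$M(\theta)=\cos\theta\sin\theta\,D(\theta)^{-1}HD(\theta)^{-1}\tag{2.8}$$
*extends continuously to $[0,\pi/2]$, and*
$$\delta:=\sup_{\substack{(f,g)\in\mathcal M\\ f\ne0,\ g\ne0}}\frac{|\operatorname{Re}f^HTg|}{|f||g|}=\max_{0\le\theta\le\pi/2}\|M(\theta)\|_2.$$
*If $\delta>0$ and $M(\theta)y=\varepsilon\delta y$ with $|y|=1$ and $\varepsilon=\pm1$, then*
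$$\hat f=\sqrt2\,\varepsilon F(\theta)y,\qquad \hat g=\sqrt2\,G(\theta)y\tag{2.9}$$
*are unit vectors with $\operatorname{Re}\hat f^HT\hat g=\delta$. Moreover, $\hat f\hat g^H$ is a limit of real multiples of matrices $fg^H$ with $(f,g)\in\mathcal M$.*

*Proof.* Continuity follows from
$$M(\theta)=F(\theta)^HTG(\theta)+G(\theta)^HT^HF(\theta).$$
For interior $\theta$, the pair $(F(\theta)y,G(\theta)y)$ has the form $(\cos\theta\,f,\sin\theta\,g)$ with $(f,g)\in\mathcal M$. This gives the last assertion. It also gives, for $|y|=1$,
$$|y^HM(\theta)y|\le2\delta|F(\theta)y||G(\theta)y|\le\delta.\tag{2.10}$$
By continuity, (2.10) holds at the endpoints as well.

Conversely, let $f=Fx$ and $g=Gx$ be nonzero. Choose $\theta$ with $|f|\cos\theta=|g|\sin\theta$, and put $y=D(\theta)x$. Then
$$|y|^2=2\cos\theta\sin\theta\,|f||g|,\qquad y^HM(\theta)y=2\cos\theta\sin\theta\operatorname{Re}f^HTg.$$
Hence the maximum equals $\delta$. When $\delta>0$, equality in (2.10) forces $|F(\theta)y|=|G(\theta)y|=1/\sqrt2$. Thus the vectors (2.9) have unit length, and $\operatorname{Re}\hat f^HT\hat g=\varepsilon y^HM(\theta)y=\delta$. □

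## 3. The Solution of Problem 1.1

We first construct the optimal residual for the criterion $\sigma$. Start with $k=0$ and $R_0=0$. Given $R_k=\sum_{j\le k}\gamma_jf_jg_j^H$ and the projectors (2.5), perform the following step.

**(a)** For $l=1,2,3$, choose a basis $\binom{F_l}{G_l}$ of the form (2.7) for
$$\mathcal M_l=\{(P_kf,Q_kg):(f,g)\in\mathcal L_l\},$$
omitting any zero subspace. Choose any $\binom{F_l'}{G_l'}$ with columns in $\mathcal L_l$ such that $F_l=P_kF_l'$ and $G_l=Q_kG_l'$. Put
$$H_l=F_l'^H(C-R_k)G_l'+G_l'^H(C-R_k)^HF_l'.$$

**(b)** Form $M_l(\theta)$ from $H_l$ by (2.8), and set
$$\gamma_{k+1}=\max_l\ \max_{0\le\theta\le\pi/2}\|M_l(\theta)\|_2.\tag{3.1}$$

**(c)** If $\gamma_{k+1}=0$, stop. Otherwise take a maximizing $l$ and $\theta$, and a unit eigenvector of $M_l(\theta)$ for an eigenvalue $\pm\gamma_{k+1}$. Define $f_{k+1},g_{k+1}$ by (2.9), and put
$$R_{k+1}=R_k+\gamma_{k+1}f_{k+1}g_{k+1}^H.$$

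Only $l=1$ requires a maximization in $\theta$. Indeed, $\mathcal M_2$ and $\mathcal M_3$ are products of two subspaces, so all $c_js_j$ vanish for them, and $M_2,M_3$ are constant.

**Theorem 3.1.** *For arbitrary $A,B,C$, the recursion is well defined and stops at an index $r\le\min(m,p)$. The matrix*
$$\Gamma_\sigma(A,B,C):=R_r=\sum_{j=1}^r\gamma_jf_jg_j^H\tag{3.2}$$
*is the unique minimizer of $\sigma$ on $C+\mathcal S$. In particular, it does not depend on the choices made. Its nonzero singular values are $\gamma_1\ge\dots\ge\gamma_r$, and*
$$\gamma_{k+1}=\sup_{\substack{(f,g)\in\mathcal L\\ P_kf\ne0,\ Q_kg\ne0}}\frac{|\operatorname{Re}f^H(C-R_k)g|}{|P_kf|\,|Q_kg|},\qquad 0\le k\le r.\tag{3.3}$$

*Proof.* We show inductively that the systems constructed so far are admissible, and that there is a $T_k\in\mathcal V_k$ with $R_k+T_k\in C+\mathcal S$ and, if $k\ge1$, with $\|T_k\|_2\le\gamma_k$. For $k=0$, take $T_0=C$.

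Suppose that this holds for $k$. Since $C-R_k-T_k\in\mathcal S$, (2.2) gives
$$\operatorname{Re}f^H(C-R_k)g=\operatorname{Re}(P_kf)^HT_k(Q_kg),\qquad(f,g)\in\mathcal L.$$
A Hermitian matrix is determined by its quadratic form, so
$$H_l=F_l^HT_kG_l+G_l^HT_k^HF_l.\tag{3.4}$$
Lemma 2.5 now shows that (3.1) is well defined and equals $\delta_k(T_k)$. This proves (3.3).

By Lemma 2.3, $\gamma_{k+1}\le\|T_k\|_2$, so $\gamma_{k+1}\le\gamma_k$ when $k\ge1$. By the same lemma, we may add an element of $\mathcal S\cap\mathcal V_k$ to $T_k$ so that
$$\|T_k\|_2=\gamma_{k+1}.$$
This change preserves both $R_k+T_k\in C+\mathcal S$ and (3.4). If $\gamma_{k+1}=0$, we obtain $R_k\in C+\mathcal S$.

Otherwise, Lemma 2.5 shows that $f_{k+1},g_{k+1}$ are unit vectors, and by construction they lie in the ranges of $P_k,Q_k$. The matrix $f_{k+1}g_{k+1}^H$ is a limit of real multiples of matrices $P_kfg^HQ_k$ with $(f,g)\in\mathcal L$. It therefore lies in the closed subspace $P_k\mathcal S^\perp Q_k$, so the extended systems are admissible. Since $\operatorname{Re}f_{k+1}^HT_kg_{k+1}=\|T_k\|_2$, (2.1) gives
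$$T_{k+1}:=T_k-\gamma_{k+1}f_{k+1}g_{k+1}^H=P_{k+1}T_kQ_{k+1}.$$
This completes the induction.

For $k=\min(m,p)$ we have $\mathcal V_k=\{0\}$, so the recursion stops by then. Lemma 2.4 applies to its output. □

For either criterion $\mu$, the optimal residual $\Gamma_\mu(A,B,C)$ is now known and unique. As in [9], this identifies $S_E$ with the Hermitian solution set of a consistent equation. The next theorem converts the remaining nearness problem into a second residual problem. Put
$$E_A=I-A^+A,\qquad E_B=I-BB^+,\qquad \Pi=(A^H,B)(A^H,B)^+,$$
$$\widetilde A=(E_A,\ E_B)\in\mathbb C^{n\times2n},\qquad \widetilde B=\begin{pmatrix}E_A\\-E_B\end{pmatrix}\in\mathbb C^{2n\times n}.\tag{3.5}$$

**Theorem 3.2.** *Let $\Delta_0\in\mathbb H^n$ and $\mathcal D=\{\Delta\in\mathbb H^n:A\Delta B=A\Delta_0B\}$. For either criterion $\nu$, the unique minimizer of $\nu$ on $\mathcal D$ is*
$$\Gamma_\nu(\widetilde A,\widetilde B,\Pi\Delta_0\Pi).$$

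*Proof.* Let
$$\mathcal R=\{\Pi\Delta_0\Pi-\widetilde AY\widetilde B:Y\in\mathbb H^{2n}\},$$
and let $\Gamma$ be the unique minimizer of $\nu$ on $\mathcal R$. Block multiplication gives
$$\widetilde A\begin{pmatrix}Y_1&Z\\Z^H&Y_2\end{pmatrix}\widetilde B=(E_AY_1E_A-E_BY_2E_B)+(E_BZ^HE_A-E_AZE_B).\tag{3.6}$$
The first bracket is Hermitian and the second is skew-Hermitian. Replacing $Z$ by $-Z$ shows that $\mathcal R$ is closed under conjugate transposition. By uniqueness, $\Gamma=\Gamma^H$, so the second bracket vanishes in a representation of $\Gamma$. Since $AE_A=0$, $E_BB=0$, $A\Pi=A$ and $\Pi B=B$, it follows that $\Gamma\in\mathcal D$.

Next we show that $\Pi\Delta\Pi\in\mathcal R$ for every $\Delta\in\mathcal D$. Choose a basis $U=(U_1,U_2,U_3)$ of the range of $\Pi$ such that $(U_1,U_2)$ is a basis of the range of $A^H$ and $(U_2,U_3)$ is a basis of the range of $B$. The Hermitian matrix $N=\Delta_0-\Delta$ satisfies $(U_1,U_2)^HN(U_2,U_3)=0$. Hence
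$$U^HNU=\operatorname{diag}(N_1,0,N_3).$$
Let $V=(V_1,V_2,V_3)=U(U^HU)^{-1}$. Then $\Pi=VU^H$ and $U^HV=I$, so $E_BV_1=V_1$ and $E_AV_3=V_3$. Therefore
$$\Pi N\Pi=V_3N_3V_3^H+V_1N_1V_1^H$$
has the form (3.6) with $Z=0$, as required.

Compression does not increase any singular value. Thus, for $\Delta\in\mathcal D$,
$$\nu(\Delta)\ge\nu(\Pi\Delta\Pi)\ge\nu(\Gamma).$$
If $\nu(\Delta)=\nu(\Gamma)$, then $\Pi\Delta\Pi=\Gamma$ and $\|\Delta\|_F=\|\Pi\Delta\Pi\|_F$. The latter equality forces $\Delta=\Pi\Delta\Pi$, so $\Delta=\Gamma$. □

We can now state the main result.

**Theorem 3.3.** *Let $A,B,C,X^*$ and $\mu,\nu\in\{F,\sigma\}$ be as in Problem* 1.1. *With $\Xi,\Gamma_F,\Gamma_\sigma$ given by* (2.3), (2.4), (3.2), *put*
$$C_0=C-\Gamma_\mu(A,B,C),\qquad X_0=\Xi(A,B,C_0).\tag{3.7}$$
*Then $S_E=\{X\in\mathbb H^n:AXB=C_0\}$, and Problem* 1.1 *has the unique solution*
$$\boxed{\ \widehat X=X^*+\Gamma_\nu\big(\widetilde A,\ \widetilde B,\ \Pi(X_0-X^*)\Pi\big).\ }\tag{3.8}$$
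*The recursions used in* (3.7) *and* (3.8) *produce at most $\min(m,p)+n$ rank-one terms in total. If the data are real, then $\widehat X$ is real and is the unique solution of the same problem over real symmetric matrices.*

*Proof.* The description of $S_E$ follows from the uniqueness statements in Lemma 2.1 and Theorem 3.1. Since $C_0\in\mathcal S$, the least-squares solution $X_0$ satisfies $AX_0B=C_0$. Theorem 3.2 with $\Delta_0=X_0-X^*$ gives (3.8) and uniqueness. The two residuals have sizes $m\times p$ and $n\times n$, which gives the count.

For real data, complex conjugation of $X$ preserves both objectives, so uniqueness makes $\widehat X$ real. The real and Hermitian problems then have the same optimal value in the first stage. The real solution set is therefore the set of real members of $S_E$, and $\widehat X$ is the unique minimizer on it. □

For nonsingular coefficients, the following test plays the role of the normal equations.

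**Corollary 3.1.** *Let $A,B$ be square and nonsingular, and put $K=B^{-1}A^H$. A residual $R\in C+\mathcal S$ equals $\Gamma_\sigma(A,B,C)$ if and only if it has an SVD $R=U\Sigma V^H$, with nonincreasing singular values, such that $V^HKU$ is upper triangular with purely imaginary diagonal. On such data, $\Gamma_\sigma$ is continuous.*

*Proof.* In terms of the columns $f_j,g_j$ of $U,V$, the condition says that
$$Q_{j-1}Kf_j=\mathrm i\tau_jg_j,\qquad \tau_j\in\mathbb R\setminus\{0\}.\tag{3.9}$$
Since $(f_j,-\mathrm iKf_j)\in\mathcal L_1$, it implies admissibility, and Lemma 2.4 gives sufficiency.

For necessity, suppose that the first $k$ pairs of the recursion satisfy (3.9). Then $K$ maps the span of $f_1,\dots,f_k$ onto that of $g_1,\dots,g_k$. Hence
$$\mathcal M_1=\{(f,-\mathrm iQ_kKf):f=P_kf\},$$
and $Q_kK$ is injective on the range of $P_k$. Thus all $c_js_j>0$, and $M_1$ vanishes at both endpoints. Also $H_2=H_3=0$. A positive maximum in (3.1) is therefore attained with $l=1$ and interior $\theta$, and (2.9) gives (3.9) for $j=k+1$. After the recursion stops, complete the systems by choosing any unit $f_{k+1}$ in the range of $P_k$ and normalizing $-\mathrm iQ_kKf_{k+1}$ to obtain $g_{k+1}$.

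Finally, consider a sequence of data converging to a triple with nonsingular $A,B$. The optimal residuals are bounded, since $\|\Gamma_\sigma\|_2\le\|C\|_2$. Every subsequential limit is a residual of the limiting equation, and it passes the test by compactness of the unitary group. Uniqueness gives continuity. □

The next result shows that the Frobenius solution cannot replace the new one, even up to a constant factor, in either stage.

**Proposition 3.1.** *Let $n\ge3$ and $\kappa_n=(\ln n-1)/\pi$.*

(i) *There are real $n\times n$ matrices $A,B,C$ with*
$$\|\Gamma_F(A,B,C)\|_2>\kappa_n\|\Gamma_\sigma(A,B,C)\|_2.$$

(ii) *There is a real consistent equation* (1.1), *with unknown of order $2n$ and $X^*=0$, whose solutions for $\nu=F$ and $\nu=\sigma$ satisfy*
$$\|\widehat X_F\|_2>\kappa_n\|\widehat X_\sigma\|_2.$$

*Proof.* We use the classical example for triangular truncation (see [1]). Let $J$ have entries $1/(j-i)$ for $i\ne j$ and zero diagonal. Hilbert's inequality states that $\|J\|_2\le\pi$. Testing the upper triangular part $J_+$ on the all-ones vector gives
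$$\|J_+\|_2\ge\frac1n\sum_{k=1}^{n-1}\frac{n-k}{k}>\ln n-1.$$
Let $\Lambda=\operatorname{diag}(\lambda_j)$ with $\lambda_j=t^j$ and $t>1$.

(i) Take $A=I$, $B=\Lambda^{-1}$ and $C=J$. The real residuals are exactly the solutions of
$$R\Lambda-\Lambda R^T=J\Lambda-\Lambda J^T.\tag{3.10}$$
Minimizing $r_{ij}^2+r_{ji}^2$ for each pair shows that the Frobenius minimizer $R_F$ has zero diagonal and
$$r_{ij}=\frac{\lambda_j(\lambda_i+\lambda_j)}{\lambda_i^2+\lambda_j^2}\cdot\frac1{j-i},\qquad i\ne j.$$
Thus $R_F\to J_+$ as $t\to\infty$. On the other hand, $\|\Gamma_\sigma\|_2\le\|J\|_2\le\pi$. Any sufficiently large $t$ works.

(ii) Take $A=(I,\Lambda)$, $B=\binom I{-\Lambda}$ and $C=\Lambda J^T-J\Lambda$. For real symmetric $X=\begin{pmatrix}X_1&R\\R^T&X_2\end{pmatrix}$, the symmetric part of (1.1) reads $X_1=\Lambda X_2\Lambda$, and the skew-symmetric part is (3.10). Hence $\widehat X_F$ has $X_1=X_2=0$ and $R=R_F$, so $\|\widehat X_F\|_2=\|R_F\|_2$. Taking $R=J$ instead gives a solution of spectral norm at most $\pi$. □

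**Remark 3.1.** Theorem 3.3 also covers other symmetry types, provided that $X^*$ has the same type as $X$. For skew-Hermitian $X$, substitute $X=\mathrm iY$. For real data, uniqueness then makes the solution real skew-symmetric. For complex symmetric $X$, use the data
$$\begin{pmatrix}A&0\\0&\bar A\end{pmatrix},\quad\begin{pmatrix}\bar B&0\\0&B\end{pmatrix},\quad\begin{pmatrix}0&C\\\bar C&0\end{pmatrix},\quad\begin{pmatrix}0&X^*\\\overline{X^*}&0\end{pmatrix}.$$
Both objectives are unchanged when the diagonal blocks of the Hermitian unknown are negated. They are also unchanged when the unknown is conjugated and its block rows and block columns are interchanged. The unique solution therefore has the form $\begin{pmatrix}0&X\\\bar X&0\end{pmatrix}$ with $X=X^T$. For such matrices, each singular value of the original errors is repeated twice, which preserves both orderings.

**Remark 3.2.** For $\mu=F$, the set $S_E$ is the least-squares solution set of [9]. For $\mu=\sigma$, it can be smaller than the set of all minimizers of $\|C-AXB\|_2$. We do not treat nearness over that larger set.

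## 4. An Algorithm for Solving Problem 1.1

Theorem 3.3 leads to the following procedure.

**Algorithm for Problem 1.1**

1. Input $A,B,C,X^*$ and the criteria $\mu,\nu$.
2. Compute $\Gamma_\mu(A,B,C)$, by (2.4) if $\mu=F$ and by steps (a)–(c) if $\mu=\sigma$.
3. Compute $C_0$ and $X_0$ from (3.7).
4. Form $\Pi$, $\widetilde A$ and $\widetilde B$ as in (3.5).
5. Compute $\Gamma_\nu(\widetilde A,\widetilde B,\Pi(X_0-X^*)\Pi)$ as in step 2.
6. Return $\widehat X$ from (3.8).

All matrices that occur have $O(m+n+p)$ rows and columns. Apart from standard decompositions, the only operation needed is the maximization (3.1). To put it in a familiar form, let $D_c=\operatorname{diag}(c_j)$, $D_s=\operatorname{diag}(s_j)$ and
$$\Psi(z)=z(D_c+zD_s)^{-1}H(D_c+zD_s)^{-1}.$$
By (3.4), $h_{ij}=0$ if $c_i=c_j=0$ or $s_i=s_j=0$. Hence $\Psi$ is proper and its poles are negative. The matrices $\Psi(\pm\mathrm i\tan\theta)$ and $M(\theta)$ differ only by diagonal unitary factors. The required maximum is therefore the $H^\infty$ norm of $\Psi$, for which level-set methods are available [2].

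Our statements concern exact arithmetic and exact maximization, and we make no claim about rounding errors. Outside the setting of Corollary 3.1, the strict residual itself can be discontinuous. For example, take $A=(0,1)^T$, $B=(0,1)$ and $C=\begin{pmatrix}1&\epsilon\\\epsilon&0\end{pmatrix}$. The $(2,2)$ entry of $\Gamma_\sigma$ is $-1$ for real $\epsilon\ne0$, and it is $0$ for $\epsilon=0$.

**Example 1.** Let
$$A=I_3,\qquad B=\begin{pmatrix}1&0\\0&4\\0&0\end{pmatrix},\qquad C=\begin{pmatrix}0&9\\1&0\\1&8\end{pmatrix},\qquad X^*=0.$$
In the first step of the recursion, with $t=\tan\theta$,
$$\|M_1(\theta)\|_2=\frac{5t}{\sqrt{(1+t^2)(16+t^2)}}.$$
The maximum is $\gamma_1=1$, attained at $t=2$. The two optimal residuals are
$$\Gamma_\sigma=\begin{pmatrix}0&1\\-1&0\\0&0\end{pmatrix},\qquad \Gamma_F=\frac1{17}\begin{pmatrix}0&5\\-20&0\\0&0\end{pmatrix}.$$
Both can be checked directly, because the only constraint on a real residual is $r_{12}-4r_{21}=5$.

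In each case $S_E$ consists of the matrices
$$X=\begin{pmatrix}0&x&1\\x&0&2\\1&2&z\end{pmatrix},\qquad z\in\mathbb R,$$
with $x=37/17$ for $\mu=F$ and $x=2$ for $\mu=\sigma$. The first two columns form a matrix of norm $\sqrt{x^2+5}$, attained in the direction $(1,2)^T$. For $\|X\|_2$ to equal this bound, $(1,2,0)^T$ must be an eigenvector of $X^2$, which forces $z=-4x/5$. For this $z$, the eigenvalues of $X$ are $\pm\sqrt{x^2+5}$ and $-4x/5$, so the bound is attained. The four solutions are as follows.

| $(\mu,\nu)$ | $x$ | $z$ | $\Vert C-A\widehat XB\Vert_2$ | $\Vert\widehat X-X^*\Vert_2$ |
|---|---|---|---|---|
| $(F,F)$ | $37/17$ | $0$ | $20/17$ | $\approx3.497$ |
| $(F,\sigma)$ | $37/17$ | $-148/85$ | $20/17$ | $\approx3.120$ |
| $(\sigma,F)$ | $2$ | $0$ | $1$ | $\approx3.372$ |
| $(\sigma,\sigma)$ | $2$ | $-8/5$ | $1$ | $3$ |

The first row is the solution of Liao and Lei.
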